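# Sum-rule agendas as lattice terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the cost of assembling the sum-rule agenda on $n$ parameters from sum-rule agendas on at most $k$ parameters, by a term that is correct on every set of candidates. Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg showed that, for binary scores, this is impossible when $k=1$. For scores in $\{0,\dots,q\}$, with $q$ fixed and $n$ large, we show that it is possible exactly when $k\ge\max\{2,2q-1\}$. Beyond this threshold, their result survives as a tight lower bound: up to a factor polynomial in $n$, the shortest term built from the meet and join of the lattice of agendas has length $2^{(\log_2^2n-\log_2^2k)/4}$. For fixed $k$ and $r$, the shortest term with at most $r$ nested meets has length $2^{\Theta((n\log^{r-1}n)^{1/r})}$. By contrast, for binary scores and $k=2$, polynomial length suffices if the join is replaced by set union.

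## 1 Introduction

Questions are commonly represented as equivalence relations [4], and this representation has been used to study how the questions of individual agents limit what a group can come to know [1]. In [2], Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg apply it to deliberation. Each agent holds an *interrogative agenda*, an equivalence relation on the profiles of the candidates. A group can pool the issues of its members, which is a meet of agendas, or retain only the issues they share, which is a join.

How much these operations achieve depends on the winning rule. Under total dominance, the agenda of a set of parameters is the meet of the agendas of its elements. Under the sum rule, no term in the agendas of single parameters yields the agenda of a larger set on all sets of candidates [2, Proposition 15], and the lattice of agendas is not distributive [2, Lemma 17].

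The present paper determines how far the first of these results can be strengthened, and relates the answer to the second. Suppose that there are $n$ parameters, and that each agent adds up at most $k$ of them. For binary scores, impossibility already fails at $k=2$. However, we prove that the shortest lattice term which assembles the full agenda then has length
$$n^{\frac14\log_2 n+O(1)}.$$
Theorem 6 gives the corresponding bound for every $k$ and every fixed scale $\{0,\dots,q\}$. In particular, lattice terms of polynomial length exist if and only if $k$ is at least a constant fraction of $n$. The cost comes from the non-distributive join: for binary scores, a term of polynomial length exists when the join is replaced by union.

We know of no earlier bounds on the length of terms in this lattice. The closest results concern arithmetic formulas. Shamir and Snir [11], and Hrubeš and Yehudayoff [5], prove $n^{\Omega(\log n)}$ lower bounds for the middle elementary symmetric polynomial, for monotone and for homogeneous multilinear formulas respectively; [5] also gives $2^{\Omega(n^{1/r})}$ at product-depth $r$. From this line of work (see also Raz [9]) we take the idea of following a path through the formula and gaining a square root at every scale. The constant $\frac14$ arises in a similar way in the work of Molina Lovett and Shallit on regular expressions for permutations [7].

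In those models, the factors of a product involve disjoint sets of variables or letters. The arguments of a meet may overlap arbitrarily, and for monotone Boolean formulas this freedom suffices to count in polynomial size [13]. Our main new step (Lemma 8) shows that every subterm of a lattice term nevertheless imposes an antichain condition on the candidates it ties.

**Structure of this paper.** Section 2 fixes the notation. In Section 3, we discuss an example, find the values of $k$ for which assembly is possible, and state the main theorem. Its lower bounds are proved in Section 4 and its upper bounds in Section 5. In Section 6, we examine other ways of evaluating and measuring terms. Section 7 concludes.

## 2 Preliminaries

In this section, we recall the lattice of sum-rule agendas and define the terms to be studied. Logarithms are to base 2, and implied constants may depend on $q$.

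### 2.1 Sum-rule agendas and shortlists

Let $X$ be a set of $n$ parameters, let $q\ge1$, and let $W:=\{0,\dots,q\}^X$ be the set of *profiles*. For $d\in\mathbb Q^X$ and $Y\subseteq X$, we write $d_Y:=\sum_{y\in Y}d_y$. The indicator vector of $Y$ is $\mathbf 1_Y$. We omit braces in subscripts.

Following [2, Section 4], the *sum-rule agenda* of $Y$ is
$$e^\Sigma_Y:=\{(w,u)\mid w_Y=u_Y\}.$$
An *issue* is the equivalence relation on $W$ with classes $\{w\mid w_Y\le c\}$ and $\{w\mid w_Y>c\}$, for some $Y\subseteq X$ and some integer $0\le c<q|Y|$. Each $e^\Sigma_Y$ is an intersection of issues.

A *shortlist* is a nonempty set $U\subseteq W$, and $e(U)$ denotes the restriction of a relation $e$ to $U$. Let $\mathbb D(U)$ consist of all intersections of restricted issues, including $U\times U$. This is a lattice: $a\sqcap b=a\cap b$, and $a\sqcup b$ is the intersection of the restricted issues containing both $a$ and $b$. For $U=W$, it is the lattice $\mathbb D$ of [2].

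### 2.2 Terms and the vectors they accept

**Definition 1.** A *$k$-term* $t$ is a finite rooted tree whose inner nodes are labelled $\sqcap$ or $\sqcup$, and whose leaves are labelled by agendas $e^\Sigma_Z$ with $|Z|\le k$. Nodes may have any number of children. The *length* $|t|$ is the number of leaves, and the *meet-depth* is the largest number of meets on a path from the root to a leaf. The value $t^U$ is obtained by restricting the leaves to $U$ and computing in $\mathbb D(U)$. We say that $t$ *assembles* $e^\Sigma_X$ if $t^U=e^\Sigma_X(U)$ for every shortlist $U$.

The quantification over all $U$ is that of [2, Proposition 15]. It expresses that the procedure is fixed before the candidates are known.

We identify each node with the subterm below it. A leaf $e^\Sigma_Z$ *accepts* a vector $d$ if $d_Z=0$. A meet accepts $d$ if all its children do, and a join accepts $d$ if some child does.

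**Lemma 2.** *Let $w,u\in U$. If $t$ accepts $u-w$, then $(w,u)\in t^U$. If $U=\{w,u\}$, the converse also holds.*

*Proof.* Both claims follow by induction on $t$. Meets are intersections, and a join contains the union of its arguments. If $|U|\le2$, then $\mathbb D(U)$ is a chain, so joins are unions. ∎

All our constructions for $\mathbb D(U)$ have the following form. The *$Y$-terms* are the $k$-terms generated by three rules:

- if $|Y|\le k$, the leaf $e^\Sigma_Y$ is a $Y$-term;
- a join of $Y$-terms is a $Y$-term;
- if $Y_1,\dots,Y_m$ partition $Y$ and $t_i$ is a $Y_i$-term, then $t_1\sqcap\dots\sqcap t_m$ is a $Y$-term.

Whether a $Y$-term accepts $d$ depends only on the entries of $d$ in $Y$. A $Y$-term is *exact* if it accepts every $d\in\{-q,\dots,q\}^Y$ with $d_Y=0$.

**Lemma 3.** *Every exact $X$-term assembles $e^\Sigma_X$.*

*Proof.* By induction, $t^U\subseteq e^\Sigma_Y(U)$ for every $Y$-term $t$. For meets, this holds because sums add over a partition. For joins, it holds because $e^\Sigma_Y(U)$ belongs to $\mathbb D(U)$. For exact terms, Lemma 2 gives the reverse inclusion. ∎

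## 3 Deliberation in subcommittees

Consider a smaller version of the car purchase in [2], with binary scores for safety, fuel consumption and parking aid, so that $X=\{s,f,p\}$. Six advisers each attend to one or two parameters. They form three subcommittees, each subcommittee pools its issues, and the plenary keeps the issues common to all three:
$$t=(e^\Sigma_{sf}\sqcap e^\Sigma_p)\sqcup(e^\Sigma_{sp}\sqcap e^\Sigma_f)\sqcup(e^\Sigma_{fp}\sqcap e^\Sigma_s).$$
Two distinct profiles with the same sum differ by a permutation of $(1,-1,0)$. Hence $t$ is exact, and it assembles $e^\Sigma_X$.

The distributive law would rewrite $t$ as a meet of eight joins. The new term accepts the same vectors, so it is still correct for any two cars. On $W$, however, it ties all profiles. Indeed, each of the eight joins involves two different agendas $e^\Sigma_Y$ and $e^\Sigma_Z$, say with $y\in Y\setminus Z$. Raising the score on $y$ preserves $w_Z$ and links any two consecutive values of $w_Y$, so the join is $W\times W$.

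**Many-valued scores.** The example generalizes by means of a known fact about zero-sum sequences, due to Lambert [6] (see also [8]). We include its short proof. Let
$$\kappa:=\max\{2,\,2q-1\}.$$

**Lemma 4.** *If $d\in\{-q,\dots,q\}^Y$ and $d_Y=0$, then $Y$ can be partitioned into sets $Z$ with $d_Z=0$ and $|Z|\le\kappa$.*

*Proof.* It suffices to bound the size of a minimal nonempty $Z$ with $d_Z=0$. Suppose that $|Z|\ge3$. By minimality, no entry in $Z$ is $0$, and not all of them are $\pm q$. List the entries, starting with one of absolute value less than $q$, and always continuing with one whose sign is opposite to that of the current partial sum. The $|Z|$ partial sums lie in $\{1-q,\dots,q-1\}$, and they are distinct by minimality. ∎

**Proposition 5.** *Let $n\ge\kappa$. Some $k$-term assembles $e^\Sigma_X$ if and only if $k\ge\kappa$. For $k<\kappa$, assembly remains impossible if union, complement, converse, composition and equivalence closure are also allowed.*

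*Proof.* Let $k\ge\kappa$. For each $d\in\{-q,\dots,q\}^Y$ with $d_Y=0$, take the meet of the $e^\Sigma_Z$ over the partition given by Lemma 4. The join of these meets is an exact $Y$-term of meet-depth 1 and length at most
$$|Y|\,(2q+1)^{|Y|}.\tag{1}$$
Now apply Lemma 3 with $Y=X$.

Let $k<\kappa$. If $q=1$, let $d$ have nonzero entries $1$ and $-1$. If $q\ge2$, let its nonzero entries be $q-1$ copies of $q$ and $q$ copies of $1-q$. The support of $d$ has size $\kappa$ and sum zero, and no nonempty proper subset of it has sum zero, since $q$ and $q-1$ are coprime. Write $d=d^+-d^-$ for its positive and negative parts, and put $U:=\{d^+,d^-\}$ and $U':=\{0,d^++d^-\}$.

If $|Z|\le k$, then on each of these shortlists $e^\Sigma_Z$ is the total relation exactly when $Z$ misses the support of $d$. As in [2], all the operations commute with a bijection $U\to U'$. Hence a term is total on $U$ if and only if it is total on $U'$. But $e^\Sigma_X$ is total on $U$ only. ∎

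For $k\ge\kappa$, let $L(n,k)$ be the least length of a $k$-term that assembles $e^\Sigma_X$. Let $L_r(n,k)$ be the least length of such a term of meet-depth at most $r$.

**Theorem 6.** *Fix $q\ge1$.*

1. *Uniformly for $\kappa\le k\le n$,*
$$\log L(n,k)=\tfrac14\big(\log^2n-\log^2k\big)+O(\log n).$$
2. *For fixed $k\ge\kappa$ and $r\ge1$, as $n\to\infty$,*
$$\log L_r(n,k)=\Theta\big((n\log^{r-1}n)^{1/r}\big).$$

Since $\log^2n-\log^2k$ lies between $\log n\,\log(n/k)$ and twice that number, $L(n,k)$ is polynomial in $n$ exactly when $k=\Omega(n)$.

## 4 Lower bounds

In this section, we prove the lower bounds of Theorem 6. Let $n\ge3$ and $b:=\lfloor n/3\rfloor$, and fix disjoint sets $A,B\subseteq X$ with $|A|=2b$ and $|B|=b$. We compare the candidate $\mathbf 1_B$ with the candidates $\mathbf 1_P$ for $P\subseteq A$. A node *accepts $P$* if it accepts $\mathbf 1_P-\mathbf 1_B$. By Lemma 2, a term that assembles $e^\Sigma_X$ accepts every $P$ with $|P|=b$.

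**Supports.** We first attach to each node a set of parameters on which it is forced to be selective.

**Definition 7.** A *support system* for a $k$-term assigns a set $S_g\subseteq A$ to each node $g$, so that:

- (S1) $S_g=A$ at the root, and $|S_g|\le k$ at every leaf.
- (S2) If $g$ is a meet, then $S_g\subseteq\bigcup_hS_h$, where $h$ ranges over its children. If $g$ is a join, then $S_g\subseteq S_h$ for every child $h$.
- (S3) For each $g$ there is a set $N_g\subseteq S_g$ such that the sets $(P\cap S_g)\,\triangle\,N_g$, for $P\subseteq A$ accepted by $g$, form an antichain under inclusion.

The sets $N_g$ are needed only in Section 6.

**Lemma 8.** *Every $k$-term $t$ with $t^W=e^\Sigma_X$ has a support system.*

*Proof.* Let $w:=\mathbf 1_B$, and put
$$S_g:=\{x\in A\mid (w,w+\mathbf 1_x)\notin g^W\},\qquad N_g:=\varnothing.$$
Then $S_g=A$ at the root, and $S_g=Z\cap A$ at a leaf $e^\Sigma_Z$. Condition (S2) holds because meets are intersections and joins contain their arguments.

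As to (S3), suppose that $g$ accepts $P$ and $P'$, and that $P\cap S_g\subsetneq P'\cap S_g$. Choose $x\in(P'\setminus P)\cap S_g$. Since $g^W$ is an intersection of issues, some issue containing $g^W$ separates $w$ from $w+\mathbf 1_x$. This issue is given by a set $Y\ni x$ and the threshold $c=w_Y$. It also separates $w$ from $w+\mathbf 1_y$ for every $y\in Y\cap A$. Hence $Y\cap A\subseteq S_g$, and so
$$|P\cap Y|<|P'\cap Y|.\tag{2}$$

By Lemma 2, $(w,\mathbf 1_{P'})\in g^W$, which gives $|P'\cap Y|\le c$. Since $x\notin P\cup B$, both $w+\mathbf 1_x$ and $\mathbf 1_P+\mathbf 1_x$ are profiles. Their difference is again $\mathbf 1_P-\mathbf 1_B$, so $g^W$ relates them too. The first has sum $c+1$ on $Y$, so $|P\cap Y|+1>c$. Therefore $|P\cap Y|\ge c\ge|P'\cap Y|$, which contradicts (2). ∎

**Heavy paths.** Next, we find a path along which the supports accumulate gradually. We use Sperner's theorem [12]: an antichain of subsets of a $\delta$-element set has at most $\binom{\delta}{\lfloor\delta/2\rfloor}$ members. This number is at most $2^\delta/\sqrt{1+\delta}$.

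**Lemma 9.** *Let $t$ be a $k$-term which has a support system and accepts every $P\subseteq A$ with $|P|=b$. Put $T:=2\log((n+1)|t|)$. Then there are integers $1\le v_0\le\dots\le v_s=2b$ such that:*

1. *$v_0\le k$, and $s$ is at most the meet-depth of $t$;*
2. *each $v_j-v_{j-1}$ is a sum of integers $\delta$ with $0\le\delta\le v_{j-1}$;*
3. *the sum of $\log(1+\delta)$, over all these summands and all $j$, is at most $T$.*

*Proof.* Let $\lambda$ be a leaf of a subterm $g$. Define $V(g,\lambda)$ to be the union of $S_\lambda$ and of the sets $S_h$, where $h$ ranges over all children of the meets on the path from $g$ to $\lambda$. The path includes $g$. By (S2) and induction,
$$S_g\subseteq V(g,\lambda).\tag{3}$$
Call the path *heavy* if the following holds for every meet $f$ on it: if $f'$ is the child of $f$ on the path, then $|S_h|\le|V(f',\lambda)|$ for every child $h$ of $f$.

We claim that if $g$ accepts $P$, then there is a heavy path from $g$ to a leaf, all of whose nodes accept $P$. This is trivial for a leaf. For a join, extend such a path from an accepting child. For a meet, every child $h$ accepts $P$, and so has such a path, ending in a leaf $\lambda_h$. Extend the one for which $|V(h,\lambda_h)|$ is largest. The result is heavy by (3).

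Now choose $P\subseteq A$ uniformly at random. It has size $b$ with probability at least $1/(2b+1)$, and there are $|t|$ paths from the root to a leaf. Hence there is a heavy path from the root to some leaf $\lambda$ for which
$$\Pr[\text{all nodes on the path accept }P]\ge\frac1{(n+1)|t|}.\tag{4}$$

Let $f_1,\dots,f_s$ be the meets on this path, from the leaf upwards. Put $v_0:=|S_\lambda|$ and $v_j:=|V(f_j,\lambda)|$. By (S1) and (3), $v_0\le k$ and $v_s=2b$. List the children of $f_1$, then those of $f_2$, and so on, as $h_1,h_2,\dots$. Put
$$D_i:=S_{h_i}\setminus(S_\lambda\cup S_{h_1}\cup\dots\cup S_{h_{i-1}}),\qquad\delta_i:=|D_i|.$$
The $\delta_i$ belonging to the children of $f_j$ add up to $v_j-v_{j-1}$. Each is at most $v_{j-1}$, because the path is heavy. In particular $v_0\ge1$, since otherwise every $v_j$ would vanish. This proves items 1 and 2.

Let $\mathcal E_i$ be the event that $P\cap S_{h_i}=P'\cap S_{h_i}$ for some $P'$ accepted by $h_i$. If all nodes on the path accept $P$, then so do all the $h_i$, and all the $\mathcal E_i$ occur. Condition on $P\setminus D_i$. This determines $\mathcal E_1,\dots,\mathcal E_{i-1}$, because the earlier supports are disjoint from $D_i$. By (S3), the values of $P\cap D_i$ for which $\mathcal E_i$ occurs become an antichain after taking the symmetric difference with $N_{h_i}\cap D_i$. So $\mathcal E_i$ has conditional probability at most $(1+\delta_i)^{-1/2}$. It follows that the probability in (4) is at most $\prod_i(1+\delta_i)^{-1/2}$, which gives item 3. ∎

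**Proposition 10.** *Let $t$ be as in Lemma 9.*

1. *We have $\log|t|\ge\frac14(\log^2n-\log^2k)-O(\log n)$.*
2. *If $k$ and $r$ are fixed and $t$ has meet-depth at most $r$, then $\log|t|=\Omega((n\log^{r-1}n)^{1/r})$.*

*Proof.* 1. Let $\Psi(v):=\frac12\log v\,(\log v-1)$. We claim that, for integers $v\ge1$ and $0\le\delta\le v$,
$$\Psi(v+\delta)-\Psi(v)\le\log(1+\delta).\tag{5}$$
Put $\ell:=\log v$ and $y:=1+\delta/v\in[1,2]$. The left side equals $\ell\log y+\frac12\log y\,(\log y-1)$, which is at most $\log(y^\ell)$. If $v=1$, then $y^\ell=1$. If $v\ge2$, then $y\mapsto y^\ell$ is convex on $[1,2]$, so $y^\ell\le1+(y-1)(2^\ell-1)\le1+\delta$. This proves (5).

Starting from $v_0$, add the summands of Lemma 9 in order. Each is at most the current total, so (5) telescopes to
$$T\ge\Psi(2b)-\Psi(v_0)\ge\tfrac12(\log^2n-\log^2k)-O(\log n).$$
The claim follows, since $\log|t|=T/2-\log(n+1)$.

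2. By concavity, $\log(1+\delta)\ge\frac\delta v\log(1+v)$ for $0\le\delta\le v$. Hence
$$v_j\le v_{j-1}+\frac{T\,v_{j-1}}{\log(1+v_{j-1})}.$$
The right side is increasing in $v_{j-1}$, and $T\ge4$. So $v_1\le2kT$, and by induction $v_j\le2kT\,(2T/\log T)^{j-1}$. As $s\le r$, we obtain $n=O(T^r/\log^{r-1}T)$. This first gives $\log T=\Omega(\log n)$, and then $T^r=\Omega(n\log^{r-1}n)$. ∎

Lemmas 2 and 8 and Proposition 10 prove both lower bounds of Theorem 6. The proof uses correctness only on $W$ and on shortlists of two candidates.

## 5 Matching constructions

In this section, we prove the upper bounds of Theorem 6 by splitting the parameters at random. If $|Y|=m$, call $Y'\subseteq Y$ a *half* of $Y$ when $\big||Y'|-m/2\big|\le m^{2/3}$. For $m\ge216$, a half has between $m/3$ and $2m/3$ elements.

**Lemma 11.** *There are constants $\gamma\in(0,1)$ and $m_*\ge216$, depending only on $q$, with the following property. If $|Y|=m>m_*$, $d\in\{-q,\dots,q\}^Y$ and $d_Y=0$, then a uniformly random half $Y'$ satisfies $d_{Y'}=0$ with probability at least $\gamma/\sqrt m$.*

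*Proof.* First let $Y'$ be uniform among all subsets of $Y$. The blocks given by Lemma 4 carry only $O(1)$ different multisets of entries. Pairing blocks with equal multisets as far as possible, we obtain a partition $Y=Y_0\cup Y_1\cup Y_2$ in which $|Y_0|=O(1)$, and $Y_1,Y_2$ carry the same multiset, with sum zero.

The variables $\xi_i:=d_{Y'\cap Y_i}$, for $i=1,2$, are independent and identically distributed. They are symmetric about $0$, since replacing $Y'\cap Y_i$ by its complement in $Y_i$ changes the sign. Their variance is at most $q^2m/4$, so $\Pr[|\xi_1|\le q\sqrt m]\ge3/4$ by Chebyshev's inequality. By the Cauchy–Schwarz inequality,
$$\Pr[\xi_1+\xi_2=0]=\sum_{a\in\mathbb Z}\Pr[\xi_1=a]^2\ge\frac{9/16}{2q\sqrt m+1}.$$
Independently, $Y'$ misses $Y_0$ with probability $2^{-|Y_0|}$. Hence $\Pr[d_{Y'}=0]=\Omega(m^{-1/2})$. By Hoeffding's inequality, $Y'$ fails to be a half with probability at most $2e^{-2m^{1/3}}=o(m^{-1/2})$. The claim follows by conditioning on $Y'$ being a half. ∎

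**Proposition 12.** *Let $\kappa\le k\le n$.*

1. *There is an exact $X$-term $t$ with $\log|t|\le\frac14(\log^2n-\log^2k)+O(\log n)$.*
2. *For fixed $r$, there is an exact $X$-term $t$ of meet-depth at most $r$ with $\log|t|=O((n\log^{r-1}n)^{1/r})$.*

*Proof.* 1. We define a random $Y$-term $t_Y$ that accepts each fixed $d\in\{-q,\dots,q\}^Y$ with $d_Y=0$ with probability at least $1/2$. If $|Y|\le\max\{k,m_*\}$, take an exact term of length $O(1)$, namely a leaf or the term in (1). Otherwise, put $M:=\lceil4\sqrt{|Y|}/\gamma\rceil$ and
$$t_Y:=\bigsqcup_{i=1}^M\big(t_{Y_i}\sqcap t_{Y\setminus Y_i}\big),$$
where the $Y_i$ are random halves and all choices are independent. By Lemma 11 and induction, each meet accepts $d$ with probability at least $\gamma/(4\sqrt{|Y|})$. So $t_Y$ accepts $d$ with probability at least $1-1/e>1/2$. By the union bound, the join of $\lceil n\log(2q+1)\rceil+1$ independent copies of $t_X$ is exact with positive probability.

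It remains to bound $|t_X|$. Let $n=m_0,m_1,\dots$ be the sizes of the sets along a branch of the recursion. Then $m_{i+1}\le\frac12m_i(1+2m_i^{-1/3})$. Since $m_{i+1}\le\frac23m_i$, the sum $\sum_im_i^{-1/3}$ is bounded by an absolute constant. Hence $m_i\le Cn/2^i$ for an absolute constant $C\ge1$. Splits therefore occur only at levels $i<h:=\lceil\log(Cn/k)\rceil$, and a split at level $i$ makes $O(\sqrt{Cn/2^i})$ recursive calls. Thus
$$\log|t_X|\le\sum_{i<h}\tfrac12\big(\log(Cn)-i\big)+O(h+1)=\tfrac14(\log^2n-\log^2k)+O(\log n).$$

2. We use induction on $r$. The case $r=1$ and all bounded $n$ are covered by (1). Let $r\ge2$, let $n$ be large, and put $m:=\lceil n^{1-1/r}\log^{1/r}n\rceil$. Split $X$ repeatedly into random halves until every part has at most $m$ elements. All parts have more than $m/3$ elements, so there are fewer than $3n/m$ splits.

For a fixed $d$ with $d_X=0$, Lemma 11 shows that all parts have sum zero with probability at least $(\gamma/\sqrt n)^{3n/m}$. By the union bound, there is a family of $O(n)\,(\sqrt n/\gamma)^{3n/m}$ partitions which contains a suitable one for every such $d$. For each partition in the family, take the meet of exact terms of meet-depth at most $r-1$ for its parts. The join of these meets is exact, and the logarithm of its length is
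$$O\Big(\frac nm\log n\Big)+O\big((m\log^{r-2}m)^{1/(r-1)}\big)=O\big((n\log^{r-1}n)^{1/r}\big).\qquad∎$$

Together with Lemma 3, this completes the proof of Theorem 6.

## 6 Different readings of a term

In this section, we examine how Theorem 6 depends on the way terms are evaluated and measured.

**Joins of equivalence relations.** A $k$-term can also be evaluated in the lattice $E(U)$ of all equivalence relations on $U$, where the join is the transitive closure of the union. Denote this value by $t^{E(U)}$; it is defined for every finite $U\subseteq\mathbb Q^X$. Call $t$ *safe* if $t^{E(U)}\subseteq e^\Sigma_X(U)$ for all such $U$. A safe term never ties candidates with different sums, whichever rational scale is used.

**Proposition 13.** *Theorem 6 also holds if $L$ and $L_r$ are defined using safe $k$-terms with $t^{E(U)}=e^\Sigma_X(U)$ for all shortlists $U\subseteq W$.*

*Proof.* The proofs of Lemmas 2 and 3 apply to $E(U)$, and show that $X$-terms are safe. So the upper bounds hold. For the lower bounds, it suffices by Proposition 10 to give every safe term a support system.

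Assign a subspace $H_g\subseteq\mathbb Q^X$ to each node. A leaf $e^\Sigma_Z$ receives $\{d\mid d_Z=0\}$, a meet receives the intersection of the subspaces of its children, and a join receives their sum. Every vector accepted by $g$ lies in $H_g$.

If $u-w\in H_g$, then $(w,u)\in g^{E(U)}$ for some finite $U$. This follows by induction, because $g^{E(U)}$ grows with $U$: at a join, write $u-w$ as a sum of vectors from the subspaces of the children, and add the intermediate points to $U$. By safety, the subspace at the root is therefore contained in $\{d\mid d_X=0\}$.

Put $S_g:=\{x\in A\mid\mathbf 1_x\notin H_g\}$. Then (S1) and (S2) hold. As $\mathbb Q$ is infinite, there is a linear form $\varphi$ which vanishes on $H_g$ and is nonzero at every $\mathbf 1_x$ with $x\in S_g$. Each $P$ accepted by $g$ satisfies $\sum_{x\in P\cap S_g}\varphi(\mathbf 1_x)=\varphi(\mathbf 1_B)$. As in Erdős's argument [3], let $N_g:=\{x\in S_g\mid\varphi(\mathbf 1_x)<0\}$. All the sets $(P\cap S_g)\,\triangle\,N_g$ then have the same total weight for the positive weights $|\varphi(\mathbf 1_x)|$, so they form an antichain. ∎

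**Shorter descriptions.** The next proposition shows that the lower bound fails if joins are read as unions, if safety is dropped from Proposition 13, or if repeated subterms are counted once. The recursion in item 3 follows a construction of Raz and Yehudayoff [10].

**Proposition 14.** *Let $q=1$, $k=2$ and $n\ge3$.*

1. *If $\sqcup$ is read as union, some term of polynomial length has value $e^\Sigma_X(U)$ on every shortlist $U$.*
2. *Some term of length at most $n^{\log\log n+O(1)}$ satisfies $t^{E(U)}=e^\Sigma_X(U)$ on every shortlist $U$.*
3. *Some term with $O(n^3)$ distinct subterms assembles $e^\Sigma_X$.*

*Proof.* 1. Under this reading, the value of a term consists of the pairs whose difference it accepts. By Valiant's theorem [13], majority has monotone Boolean formulas of polynomial size. By fixing inputs, so does the function $\mathrm{Th}_i$, which says that at least $i$ arguments are true. We represent $\mathrm{Th}_0$ by $e^\Sigma_\varnothing$. Take the union, over $y\ne z$ and $0\le i\le(n-2)/2$, of
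$$e^\Sigma_{yz}\ \cap\ \mathrm{Th}_i\big((e^\Sigma_{xz})_x\big)\ \cap\ \mathrm{Th}_i\big((e^\Sigma_{xy})_x\big)\ \cap\ \mathrm{Th}_{n-2-2i}\big((e^\Sigma_x)_x\big)\ \cap\ \bigcap_x\big(e^\Sigma_{xz}\cup e^\Sigma_{xy}\cup e^\Sigma_x\big),$$
where $x$ ranges over $X\setminus\{y,z\}$.

Suppose that this expression accepts $d$, and let $a:=d_y=-d_z$. If $a=0$, the last factor gives $d=0$. Otherwise, the conditions $d_x=a$, $d_x=-a$ and $d_x=0$ are mutually exclusive. They then hold for exactly $i$, $i$ and $n-2-2i$ parameters, so $d_X=0$. Conversely, $0$ is accepted, and a nonzero $d\in\{-1,0,1\}^X$ with $d_X=0$ is accepted on choosing $y,z$ with $d_y=1$ and $d_z=-1$.

2. We use the standard device of counting modulo small primes. Fix $y\ne z$ and a prime $p$. Let $Y\subseteq X\setminus\{y,z\}$ be nonempty, and let $\rho$ be a residue modulo $p$ with a representative in $[-|Y|,|Y|]$. We define a term $t^p_{Y,\rho}$.

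For $Y=\{x\}$, the terms $e^\Sigma_{xy}$, $e^\Sigma_x$ and $e^\Sigma_{xz}\sqcap e^\Sigma_{yz}$ force $d_x=jd_y$ for $j=-1,0,1$ respectively. Take the join of those with $j\equiv\rho$. For larger $Y$, split $Y$ as evenly as possible into $Y_1$ and $Y_2$, and take the join of all defined terms $t^p_{Y_1,\rho_1}\sqcap t^p_{Y_2,\rho_2}$ with $\rho_1+\rho_2\equiv\rho$. By induction, $t^p_{Y,\rho}$ has three properties:

- its value in $E(U)$ lies in the kernel of $w\mapsto w_Y-\rho w_y \bmod p$, which is an equivalence relation;
- it accepts every $d\in\{-1,0,1\}^X$ with $d_y=1$, $d_z=-1$ and $d_Y\equiv\rho$;
- its length is at most $3(2p)^{\lceil\log|Y|\rceil}$.

By Chebyshev's estimate, there is a set of primes $p=O(\log n)$ whose product exceeds $n$. Let $t_{yz}$ be the meet of $e^\Sigma_{yz}$ and the terms $t^p_{X\setminus\{y,z\},0}$ for these primes. Sums of binary profiles differ by at most $n$, so the value of $t_{yz}$ lies in $e^\Sigma_X(U)$. Let $t$ be the join of all the $t_{yz}$ and of the meet of all the $e^\Sigma_x$. Its value lies in $e^\Sigma_X(U)$, it accepts every $d\in\{-1,0,1\}^X$ with $d_X=0$, and it has the stated length.

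3. Let $X=\{1,\dots,n\}$. For intervals with at most two elements, take leaves. For longer intervals, put
$$t_{[i,j]}:=\big(e^\Sigma_{ij}\sqcap t_{[i+1,j-1]}\big)\sqcup\bigsqcup_{i\le l<j}\big(t_{[i,l]}\sqcap t_{[l+1,j]}\big).$$
Suppose that $d_{[i,j]}=0$ and that no proper initial segment has sum zero. Then all these partial sums have the same sign, so $d_i=-d_j$. By induction, $t_{[i,j]}$ is exact, and Lemma 3 applies. ∎

## 7 Conclusion and future work

We have shown that, on the scale $\{0,\dots,q\}$, the impossibility result of [2] extends to agendas on fewer than $\max\{2,2q-1\}$ parameters, and no further. Above this threshold, the length of the shortest lattice term is determined up to a polynomial factor, and it is superpolynomial whenever $k=o(n)$.

**The union of parameter sets.** In [2, Section 8], an operator $\oplus$ with $e^\Sigma_Y\oplus e^\Sigma_Z=e^\Sigma_{Y\cup Z}$ is proposed. With it, $e^\Sigma_X$ has a term of length $n$. For binary scores, Theorem 6 shows that this term can be replaced by a lattice term in agendas on at most two parameters, but only at length $n^{\frac14\log n+O(1)}$. This is a reason to adopt $\oplus$ as a primitive connective.

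**Terms that are not safe.** For joins in $E(U)$ and correctness on binary profiles alone, we have proved only the upper bound of Proposition 14(2). We do not know whether polynomial length is possible in that setting.

**Other initial agendas.** Lemma 8 uses the fact that a sum-rule agenda relates two profiles according to their difference only. Individual issues do not generally have this property, so our lower bounds do not cover agents who start from arbitrary issues.
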